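\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\usepackage[authoryear]{natbib}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{assumption}[proposition]{Assumption}
\newtheorem*{assWI}{Assumption (WI)}
\newtheorem*{assMC}{Assumption (MC)}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\ft}{\mathfrak{t}}
\newcommand{\be}{\mathbf{e}}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\row}{row}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Efficient estimation of structural VARs\\ with more moments than observations}
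\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how many observations are needed for efficient estimation of a structural vector autoregression from $K$ higher-order moment conditions. When the shocks are mean independent and their volatilities are arbitrarily dependent, the threshold is $\sqrt K$. For any sample size $T\geq K^{1/2+\delta}$, an estimator with structured weights attains the variance of optimally weighted GMM for the impulse responses and delivers valid confidence intervals. The number of variables may grow, the autoregressive slopes are estimated, and no coefficient matrix is assumed sparse. When $T=o(\sqrt K)$, every estimator misses that variance by an unbounded factor in the worst case. When only the moment conditions are known to hold, no estimator attains it for $T=o(K)$. With $n$ variables and moments up to order four, the identifying assumption thus lowers the required sample size from at least $n^4$ to essentially $n^2$.
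\end{abstract}

\section{Introduction}

Higher-order moments identify the shocks of a structural vector autoregression (SVAR) without exclusion restrictions or instruments. The generalized method of moments (GMM) is a standard way to use them, see, e.g., \citet{LL21}, \citet{Kew21} and \citet{Guay21}. Recent work replaces independence of the shocks by mean independence, so that their volatilities may move together \citep{MPQ22,MZ24,RSZ25}.

The main obstacle is the number of conditions. With $n$ variables and co-moments up to order $r$, there are $K\sim n^r/r!$ of them. For $n=20$ and $r=4$ the count exceeds ten thousand. Their sample covariance is singular unless $T\geq K$. Standard efficiency results for many moments require $K$ to be small relative to $T$ \citep{KM99,DIN03,NW09}, or rely on sparsity \citep{BCCHK18}.

\citet{KW}, henceforth KW, propose to impose the identifying assumption on the estimated covariance, in the spirit of \citet{BE96}, and report large gains in simulations. Their asymptotic theory holds $n$ fixed, and in that limit the structured and the conventional weights are equivalent. It therefore leaves open whether structure overcomes the many-moments problem, and how large a sample efficiency requires.

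This paper answers both questions for every even order $r\geq4$. We consider shocks that are independent given a latent state of arbitrary dimension, which covers common and idiosyncratic stochastic volatility.

The first contribution is that efficiency is attainable with far more moments than observations. The structured covariance estimator of KW is consistent in relative spectral norm once $T$ slightly exceeds $n^{r/2-1}$ (Proposition~\ref{prop:weights}). Building on it, we construct an estimator of the impulse responses that attains the optimal GMM variance whenever $T\geq K^{1/2+\delta}$ (Proposition~\ref{prop:upper}).

The second contribution is that the exponent $1/2$ cannot be improved by any estimator (Proposition~\ref{prop:lowerWI}). The binding constraint is the Jacobian. Common volatility can leave an impulse response only weakly determined by skewness. The efficient estimator then relies on faint links between the volatilities of individual shocks, and learning these links takes $\sqrt K$ observations.

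The third contribution is that the gain comes from the identifying assumption. If mean independence is dropped while all $K$ moment conditions are retained, no estimator is efficient when $T=o(K)$ (Proposition~\ref{prop:lowerMC}). Shrinkage, moment selection and continuous updating cannot substitute for the structure.

The closest result in growing dimension is by \citet{AY23}. For independent components they obtain optimal rates and normal approximations. They find that order $n$ observations suffice for consistency, while low-degree algorithms need about $n^2$. They do not treat dependent volatilities or efficiency. Our threshold, also $n^2$ when $r=4$, holds irrespective of computation.

Several tools are borrowed. The structured covariance is a masked sample covariance in the sense of \citet{CGT12}, although we need its error relative to the ill-conditioned population matrix. Removing bias by evaluating polynomial expansions at independent preliminary estimates follows \citet{Nem00}, \citet{NR18} and \citet{KL23}. That asymptotic efficiency bounds can be out of reach in high dimensions was stressed by \citet{RR97}.

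Section~\ref{sec:model} sets out the model and the efficiency bound. Section~\ref{sec:weights} studies the structured weights, and Section~\ref{sec:upper} constructs the estimator. Section~\ref{sec:lower} gives the lower bounds, and Section~\ref{sec:conclusion} concludes. Proofs are in the appendix.

\section{SVARs with a growing number of moment conditions}
\label{sec:model}

Let $y_t\in\R^n$ be the stationary causal solution of
\[
y_t=A_0Z_{t-1}+B_0\varepsilon_t,\qquad Z_{t-1}=(y_{t-1}',\dots,y_{t-p}')',
\]
with moving average representation $y_t=\sum_{h\geq0}\Theta_h\varepsilon_{t-h}$ and $\Gamma=\E[Z_{t-1}Z_{t-1}']$. The lag order $p$ and the even moment order $r\geq4$ are fixed, and we write
\[
s=r/2-1 .
\]
The dimension $n$ and the distribution of the data may change with $T$.

Throughout, $|\cdot|$ is the Euclidean or Frobenius norm, $\langle\cdot,\cdot\rangle$ is the associated inner product, and $\|\cdot\|$ is the spectral norm. The coordinate vectors are $\be_i$. For a polynomial $\phi$, we put $\|\phi\|_2^2=\E[\phi(\varepsilon_t)^2]$.

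\begin{assumption}\label{ass:base}
For constants $C$, $(C_q)_{q\geq1}$ and $\rho<1$ that do not depend on $n$ or $T$:
\begin{enumerate}[label=(\roman*)]
\item $\|A_0\|,\|B_0\|,\|B_0^{-1}\|\leq C$, and $\|\Theta_h\|\leq C\rho^h$ for all $h$.
\item There is a latent state $\omega_t$ such that $(\omega_t,\varepsilon_t)$ is iid and the components of $\varepsilon_t$ are independent given $\omega_t$. Moreover, $\E[|\varepsilon_{it}|^q\mid\omega_t]\leq C_q$ for all $q$, and the eigenvalues of $(\E[\varepsilon_{it}^{a+b}\mid\omega_t])_{0\leq a,b\leq r}$ are at least $1/C$.
\item $\E[\varepsilon_t]=0$ and $\E[\varepsilon_t\varepsilon_t']=I_n$. The skewness $\gamma_i=\E[\varepsilon_{it}^3]$ satisfies $|\gamma_i|\geq1/C$ for all but at most one $i$.
\end{enumerate}
\end{assumption}

Part (iii) is a uniform version of the usual condition for identification from third moments \citep{MZ24}.

Let $g(x)\in\R^K$ collect the functions $x_i^2-1$ and all monomials of degree at most $r$ in which some variable has exponent one. For $r=4$, these are the mean-independence conditions of KW together with $\E[\varepsilon_t]=0$. We compare two assumptions.

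\begin{assWI}
$\E[\varepsilon_{it}\mid\omega_t]=0$ for every $i$.
\end{assWI}

\begin{assMC}
$\E[g(\varepsilon_t)]=0$.
\end{assMC}

Assumption (WI) is the form of mean independence used here. It implies $\E[\varepsilon_{it}\mid\varepsilon_{-i,t}]=0$, and hence (MC). The leading example is $\varepsilon_{it}=\sigma_{it}\eta_{it}$, where the $\eta_{it}$ are centered, independent, and independent of $\omega_t=(\sigma_{1t},\dots,\sigma_{nt})$. The volatilities may have any joint distribution on a fixed compact range of positive values. Assumption (MC) retains only what conventional GMM uses.

The target is an impulse response $\tau=u'\Theta_hv$, with a fixed horizon $h$ and unit vectors $u,v$. A candidate $(A,B)$ is summarized by $\Omega=B^{-1}(I_n,-A)$. With $Y_t=(y_t',Z_{t-1}')'$ and $w_t=(\varepsilon_t',Z_{t-1}')'$, its innovations are
\[
e_t=\Omega Y_t=\varepsilon_t+\Delta w_t .
\]
This defines the error $\Delta=(\Delta_\beta,\Delta_\alpha)$ as an affine function of $\Omega$. The gradient of the implied impulse response at $\Delta=0$ is $-\ell=-(\ell_\beta,\ell_\alpha)$, where, with $\Theta_j=0$ for $j<0$,
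\begin{equation}\label{eq:ell}
\ell_\beta=\Theta_h'uv',\qquad
\ell_\alpha=\sum_{j=0}^{h-1}\Theta_j'uv'\,(\Theta_{h-j-1}',\dots,\Theta_{h-j-p}').
\end{equation}

Let $\PP$ be the linear span of the components of $g$, and let $\G(\phi)=\E[\nabla\phi(\varepsilon_t)\varepsilon_t']$ be the Jacobian of $\E[\phi(e_t)]$ with respect to $\Delta_\beta$. The \emph{GMM efficiency bound} for $\tau$ is
\begin{equation}\label{eq:V}
V=V_\beta+\tr(\ell_\alpha\Gamma^{-1}\ell_\alpha'),\qquad
V_\beta=\min\{\|\phi\|_2^2:\ \phi\in\PP,\ \G(\phi)=\ell_\beta\}.
\end{equation}
If $S=\E[g(\varepsilon_t)g(\varepsilon_t)']$ and $G$ is the Jacobian matrix, then $V_\beta=\operatorname{vec}(\ell_\beta)'(G'S^{-1}G)^{-1}\operatorname{vec}(\ell_\beta)$. Thus $V$ is the fixed-$n$ asymptotic variance of least squares followed by optimally weighted GMM, as derived in Section~3 of KW.

We write $a\lesssim b$ if $a$ is at most a constant multiple of $b$. We write $X\prec b$ if $(\E|X|^q)^{1/q}=O(T^\epsilon b)$ for all $q$ and all $\epsilon>0$. Similarly, $X=O_p^+(b)$ means $X=O_p(T^\epsilon b)$ for all $\epsilon>0$.

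\section{Structured estimation of the covariance and the Jacobian}
\label{sec:weights}

Under (WI), a monomial of any degree has mean zero if one of its exponents equals one. For a polynomial $F$, let $\hat\E[F]$ be the sample mean of $F(e_t)$ after all such monomials have been deleted. Define
\[
\hat S=\hat\E[gg'],\qquad \hat\G(\phi)=\hat\E[\nabla\phi(x)\,x'].
\]
Apart from the centering of the variance conditions, $\hat S$ is the matrix $\widehat S^{SWI}$ of KW. Let $\row(\Delta)$ denote the largest Euclidean norm of a row of $\Delta$.

\begin{proposition}\label{prop:weights}
Let Assumptions~\ref{ass:base} and (WI) hold with $n^s\leq T$. Compute $\hat\E$ from $T$ innovations with a nonrandom error $|\Delta|\leq1$. Then
\begin{align}
\|S^{-1/2}\hat SS^{-1/2}-I_K\|&\prec\sqrt{n^s/T}+|\Delta|,\label{eq:Shat}\\
\sup_{\phi\in\PP,\ \|\phi\|_2=1}|\hat\G(\phi)-\G(\phi)|&\prec\sqrt{n^s/T}+|\Delta|.\label{eq:Ghat}
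\end{align}
For $r=4$, the term $|\Delta|$ in \eqref{eq:Ghat} can be replaced by $\row(\Delta)+|\diag\Delta_\beta|$.
\end{proposition}

At the true shocks and for $r=4$, a matrix with order $n^4$ rows is therefore estimated well enough to be inverted from $n^{1+\delta}$ observations. A count of parameters would not suggest this, because $\hat S$ still contains order $n^4$ estimated co-moments. The explanation is that its quadratic form splits into Gram matrices of dimension $O(n^s)$, and the errors of these matrices do not accumulate.

The two bounds are of the same order but have different consequences. Efficiency needs only \eqref{eq:Shat} to vanish for the covariance. Under common volatility, however, $V_\beta$ can be of order $n$. The Jacobian must then be accurate to $o(n^{-1/2})$, which by \eqref{eq:Ghat} calls for $T\gg n^{s+1}\asymp\sqrt K$.

\section{Asymptotic efficiency with more moments than observations}
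\label{sec:upper}

A one-step GMM estimator inherits a bias from the second and higher powers of the error in its starting value. With order $n^2$ parameters, this bias need not be negligible. We remove it by using the fact that the moment functions are polynomials.

For a polynomial $F(\Omega)$ of degree at most $k$, the \emph{polar form} $F^\sharp(\Omega^1,\dots,\Omega^k)$ is the unique symmetric function that is affine in each argument and satisfies $F^\sharp(\Omega,\dots,\Omega)=F(\Omega)$. If the arguments are iid, then $\E[F^\sharp]=F(\E\Omega^1)$.

Fix $\delta\in(0,1)$ and put $\nu=T^{-\delta/4}$ and $N=\lfloor\nu T\rfloor$. The first three steps use a bounded number of blocks of $N$ observations, separated by gaps of length $2\lceil\log^2T\rceil$. No block is used twice.

\medskip\noindent\emph{Step 1: preliminary estimate.} Compute $\tilde\Omega$, $\tilde\Gamma$ and skewness estimates $\tilde\gamma_i$ as in Lemma~\ref{lem:prelim}, ordered so that $|\tilde\gamma_n|$ is smallest. Shocks are identified up to sign and order, and $\tau$ refers to the labeling of $\tilde\Omega$.

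\medskip\noindent\emph{Step 2: nearly unbiased pilots.} Let $m(x,Z)=(m_\beta(x),\,xZ'\tilde\Gamma^{-1})$. The matrix $m_\beta$ has diagonal entries $(x_i^2-1)/2$ and off-diagonal entries
\[
m_\beta(x)_{ji}=x_jx_i^2/\tilde\gamma_i\quad(i<n),\qquad
m_\beta(x)_{jn}=x_jx_n-x_nx_j^2/\tilde\gamma_j .
\]
Define the matrix $\tilde W$ by $\tilde WY_t=((\tilde\Omega Y_t)',Z_{t-1}')'$. Each block gives the cubic map
\begin{equation}\label{eq:update}
\Omega\mapsto\Omega-\frac1N\sum_t m(\Omega Y_t,Z_{t-1})\tilde W .
\end{equation}
The estimate of level zero is $\tilde\Omega$. An estimate of level $l+1$ is the polar form of \eqref{eq:update} on a new block, evaluated at three estimates of level $l$ from disjoint sets of blocks. A \emph{pilot} is an estimate of level $l_0$, a large constant depending on $\delta$ and $r$.

\medskip\noindent\emph{Step 3: structured weights.} Let $\Omega(z)$ be the lag polynomial that maps $y_t$ to $e_t$. In $\tau$ and in \eqref{eq:ell}, replace $\Theta(z)=\Omega(z)^{-1}$ by
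\begin{equation}\label{eq:neumann}
\sum_{j=0}^{j_0}\bigl(I_n-\tilde\Omega(z)^{-1}\Omega(z)\bigr)^j\tilde\Omega(z)^{-1},\qquad j_0=\lceil8/\delta\rceil .
\end{equation}
This gives polynomials $\tau(\Omega)$ and $\ell(\Omega)$. Let $\hat\ell$ be the polar form of $\ell(\Omega)$ at $k_0=\max(r,2j_0)$ pilots. Compute $\hat\E$ on a new block, with innovations from one further pilot, and set
\[
\hat\phi=\argmin_{\phi\in\PP}\bigl\{\hat\E[\phi^2]:\hat\G(\phi)=\hat\ell_\beta\bigr\},\qquad
\hat\psi(x,Z)=\hat\phi(x)+x'\hat\ell_\alpha\tilde\Gamma^{-1}Z .
\]
If there is no unique minimizer, put $\hat\phi=0$.

\medskip\noindent\emph{Step 4: one GMM step.} With the $T_1=T-O(N)$ remaining observations, form
\[
F(\Omega)=\tau(\Omega)+\frac1{T_1}\sum_t\hat\psi(\Omega Y_t,Z_{t-1}).
\]
The estimator $\hat\tau$ is $F^\sharp$ evaluated at $k_0$ new pilots. Its variance is estimated by $\hat V=\hat\E[\hat\phi^2]+\tr(\hat\ell_\alpha\tilde\Gamma^{-1}\hat\ell_\alpha')$.

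\begin{proposition}\label{prop:upper}
Consider any sequence of models and targets that satisfies Assumptions~\ref{ass:base} and (WI), with $V$ bounded away from zero. If $T\to\infty$ and $n^{r/2}\leq T^{1-\delta}$, then
\[
\sqrt{T/V}\,(\hat\tau-\tau)\Rightarrow\mathcal N(0,1),\qquad \hat V/V\xrightarrow{p}1 .
\]
The condition on $V$ holds automatically for $h=0$.
\end{proposition}

Because the sequence is arbitrary, the convergence is uniform over the model, and $\hat\tau\pm1.96(\hat V/T)^{1/2}$ is a uniformly valid 95\% interval. The number of moments may be almost as large as $T^2$. The result also extends the adaptivity found by KW to growing dimension: estimating the $n^2p$ slopes does not raise the variance of the impact responses.

For $r=4$, nothing is lost by omitting the conditions $\E[\varepsilon_{it}^2\varepsilon_{jt}^2]=1$ when the shocks are in fact independent. Adding them amounts to adding the products $(x_i^2-\gamma_ix_i-1)(x_j^2-\gamma_jx_j-1)$ to $\PP$. Under independence these products have zero Jacobian and are orthogonal to $\PP$, so $V$ is unchanged.

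\section{Lower bounds on the sample size}
\label{sec:lower}

The next two results apply to every measurable function of the data. They hold for a suitable choice of the constants in Assumption~\ref{ass:base}, and hence for all larger constants. Their proofs use submodels in which $A_0=0$ and $B_0$ is known up to one small angle or scale factor, so labeling plays no role.

\begin{proposition}\label{prop:lowerWI}
Let $\tau=\be_1'B_0\be_n$. There is $c>0$ such that, for all large $n$, all $T\geq n$ and every estimator $\hat\tau$,
\[
\sup\ \pr\left(\frac{T(\hat\tau-\tau)^2}{V}\geq c\,\min\Bigl\{n,\sqrt{n^{r/2}/T}\Bigr\}\right)\geq\frac13 ,
\]
where the supremum is over the models satisfying Assumptions~\ref{ass:base} and (WI).
\end{proposition}

If $T=o(\sqrt K)$, no estimator achieves even the rate $\sqrt{V/T}$. The least favorable model starts from many gamma shocks and one Gaussian shock, all multiplied by a common volatility. A rotation of the Gaussian shock towards the average of the others is almost absorbed by a change in that volatility, and carries information of order $1/n$ per observation.

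We then let the variance of each gamma shock depend slightly on the volatilities of a further group of shocks. Optimal GMM exploits this through conditions such as $\E[\varepsilon_{nt}\varepsilon_{it}\varepsilon_{at}^2]=0$. Below the threshold, the data do not reveal how to combine these conditions.

\begin{proposition}\label{prop:lowerMC}
Let $\tau=\be_1'B_0\be_1$. There are $c>0$ and $M<\infty$ such that, if $T\to\infty$ and $T=o(n^r)$, every sequence of estimators satisfies
\[
\liminf\ \sup\ \E\Bigl[\min\bigl\{T(\hat\tau-\tau)^2/V,\ M\bigr\}\Bigr]\geq1+c ,
\]
where the supremum is over the models satisfying Assumptions~\ref{ass:base} and (MC). This remains true if all moments of $\varepsilon_t$ up to order $r$ are required to equal those of independent shocks.
\end{proposition}

A uniform standard normal limit would make the left-hand side at most one. Call the bound \emph{attainable} if every impact response has an estimator for which $\sqrt{T/V}(\hat\tau-\tau)\Rightarrow\mathcal N(0,1)$ uniformly over the model. Since $K\asymp n^r$, the three propositions give the following.

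\begin{corollary}\label{cor:sqrt}
Let $n\to\infty$ and $T\geq n$.
\begin{enumerate}[label=(\roman*)]
\item Under (WI), the GMM efficiency bound is attainable if $T\geq K^{1/2+\delta}$ for some $\delta>0$. It is not attainable if $T=o(K^{1/2})$.
\item Under (MC), it is not attainable if $T=o(K)$.
\end{enumerate}
\end{corollary}

\section{Conclusion}
\label{sec:conclusion}

Imposing mean independence on the GMM weights changes the order of the sample size at which efficiency becomes possible, from at least $K$ to essentially $\sqrt K$. The structured covariance is accurate well below that threshold. What sets the threshold is the Jacobian, which suggests that implementations should impose the structure on both.

The upper and lower bounds under (WI) match in the exponent, but leave a factor $K^\delta$. The theory assumes serially independent states and shocks with moments of all orders. The estimator is designed to show what is attainable: its first step uses an exhaustive search, and it needs many blocks when $\delta$ is small. We have not shown that the continuous scale updating estimator of KW reaches the same threshold.

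\appendix
\section{Proof}

The proofs of Propositions~\ref{prop:weights} and~\ref{prop:upper} use the following conventions. Sample means over $N$ observations are written $\E_N$, and $\circ$ is the entrywise product. Assumption~\ref{ass:base}(i) implies that the eigenvalues of $\Gamma$ are bounded away from zero and infinity.

First, we discard the lags beyond $\log^2T$ in the moving average representation of $Z_{t-1}$. This changes any polynomial in the data of bounded degree, with coefficients bounded by a power of $T$, by less than every power of $1/T$ in every $L^q$. Only such polynomials and their medians need to be bounded below. Distinct blocks may therefore be treated as independent.

Each block then splits into $O(\log^2T)$ subsequences of independent observations. Hence variance, moment and Bernstein inequalities for independent data hold up to logarithmic factors. In particular, let $X_t$ be a vector function of $w_t$ of dimension $O(d)$, with $|X_t|^2\prec d\lesssim N$ and $\|\E[X_tX_t']\|\lesssim1$. Truncation and the matrix Bernstein inequality \citep{Tro12} give
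\begin{equation}\label{eq:bern}
\|\E_N[X_tX_t']-\E[X_tX_t']\|\prec\sqrt{d/N}.
\end{equation}

Second, $w_t=\Xi\bar\varepsilon_t$, where $\bar\varepsilon_t$ stacks $\varepsilon_t$ and its lags and $\|\Xi\|\lesssim1$. Given the path $\omega$ of the states, the entries of $\bar\varepsilon_t$ are independent and centered, so Lemma~\ref{lem:poly} applies conditionally. Thus the conditional $L^q$ norms of $|Mw_t|$ are $O(|M|)$ for every fixed matrix $M$. By Cauchy--Schwarz and Lemma~\ref{lem:poly}(iv), every vector $P$ of polynomials of degree at most $r$ in $\bar\varepsilon_t$ satisfies
\begin{equation}\label{eq:holder}
\E[X^2|P|^2]\lesssim b^2\,\E|P|^2\qquad\text{whenever }\E[X^4\mid\omega]\leq b^4 .
\end{equation}

Third, for a random matrix $X$, let $\ft(X)$ be the smallest trace of a positive semidefinite $\Lambda$ such that
\begin{equation}\label{eq:tdef}
\var(a'Xb)\leq|a|^2\,b'\Lambda b\qquad\text{for all vectors }a,b .
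\end{equation}
Summing standard deviations over columns gives, for every fixed $M$,
\begin{equation}\label{eq:tvar}
\var\langle M,X\rangle\leq\Bigl(\sum_j|M\be_j|\,\Lambda_{jj}^{1/2}\Bigr)^2\leq\ft(X)\,|M|^2 .
\end{equation}

Finally, let $\phi_L$ be the part of a polynomial $\phi$ consisting of the monomials in which exactly the variables in $L$ have exponent one. For $J$ disjoint from $L$, let $\phi_L^J$ consist of the monomials of $\phi_L$ that contain every variable in $J$. For a set $I$ of at most $r$ variables, let $\BB_I$ be the space of polynomials of degree at most $r$ whose monomials involve at most $s$ variables outside $I$. If $\phi\in\PP$, then $\phi_L$ and $\phi_L^J$ belong to $\BB_L$.

\begin{proof}[Proof of Proposition~\ref{prop:weights}]
For $f$ of degree at most $r$, Taylor's formula gives
\[
|f(e_t)-f(\varepsilon_t)|\leq\sum_{k=1}^r|\nabla^kf(\varepsilon_t)|\,|\Delta w_t|^k .
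\]
By \eqref{eq:holder} and Lemma~\ref{lem:poly}(ii),
\begin{equation}\label{eq:plugin}
\E[(f(e_t)-f(\varepsilon_t))^2]^{1/2}\lesssim|\Delta|\,\|f\|_2 .
\end{equation}
Let $X_t$ be an orthonormal basis of $(\BB_I,\|\cdot\|_2)$ evaluated at $e_t$. Lemma~\ref{lem:poly}(iii) gives $|X_t|^2\prec n^s$, and \eqref{eq:plugin} gives $\|\E[X_tX_t']\|\lesssim1$. There are $O(n^r)$ sets $I$. By \eqref{eq:bern}, there is therefore a single random variable $\kappa\prec\sqrt{n^s/T}$ such that
\begin{equation}\label{eq:gram}
|(\E_T-\E)[f(e_t)\tilde f(e_t)]|\leq\kappa\|f\|_2\|\tilde f\|_2\qquad\text{for all $I$ and all }f,\tilde f\in\BB_I .
\end{equation}

A variable has exponent one in a product of two monomials exactly when it has exponent one in one factor and is absent from the other. The part of $\phi^2$ retained by $\hat\E$ is therefore
\[
\sum_{L,L'}\phi_L^{L'\setminus L}\,\phi_{L'}^{L\setminus L'} ,
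\]
and its expectation at $\varepsilon_t$ is $\|\phi\|_2^2$. In each nonzero term both factors lie in $\BB_{L\cup L'}$. Given $L$ and $L'\setminus L$, there are at most $2^r$ choices of $L'$. By \eqref{eq:plugin}, \eqref{eq:gram} and Lemma~\ref{lem:poly}(i),
\[
\bigl|\hat\E[\phi^2]-\|\phi\|_2^2\bigr|\lesssim(\kappa+|\Delta|)\sum_{L,J}\|\phi_L^J\|_2^2\lesssim(\kappa+|\Delta|)\|\phi\|_2^2 .
\]
This proves \eqref{eq:Shat}.

Let $f_{ij}$ be the retained part of $x_j\partial_i\phi$. Only the monomials of $\sum_{L\subset\{i,j\}}\phi_L^{\{i,j\}\setminus L}$ contribute to it. It is obtained from that sum by a fixed linear operation on the variables $x_i,x_j$, which is bounded in $\|\cdot\|_2$ by Assumption~\ref{ass:base}(ii). Hence $f_{ij}\in\BB_{\{i,j\}}$, and Lemma~\ref{lem:poly}(i) gives $\sum_{i,j}\|f_{ij}\|_2^2\lesssim\|\phi\|_2^2$. Now \eqref{eq:Ghat} follows from \eqref{eq:plugin} and from \eqref{eq:gram} with $\tilde f=1$.

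For $r=4$, we have $f_{ij}=P(x_i,x_j)+x_j^2f^\circ(x)$, where $f^\circ=c_0+\sum_{a\neq i,j}c_ax_a^2$ and $P$ has no term $x_j^2$. Write $c=(c_a)_{a\ge1}$. By Assumption~\ref{ass:base}(ii), the coefficients of $P$, the norm $|c|$ and $\|f^\circ\|_2$ are all $O(\|f_{ij}\|_2)$. Replacing $(\varepsilon_{it},\varepsilon_{jt})$ by $(e_{it},e_{jt})$ thus changes the mean of $f_{ij}$ by $O(\row(\Delta)\|f_{ij}\|_2)$. Moreover,
\[
f^\circ(e_t)-f^\circ(\varepsilon_t)=2\varepsilon_t'\diag(c)\Delta w_t+\sum_ac_a(\Delta w_t)_a^2 .
\]
Given $\omega$, the first term is a quadratic form in independent centered variables. Its mean is $O(|c|\,|\diag\Delta_\beta|)$, and its standard deviation is $O(|\diag(c)\Delta|)=O(|c|\row(\Delta))$. The second term has $L^2$ norm $O(|c|\row(\Delta)|\Delta|)$. These bounds replace \eqref{eq:plugin} for $f_{ij}$ and give the last claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
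The rate condition gives $n^{s+1}/N\lesssim\nu^3$. By Lemma~\ref{lem:prelim}, we may condition on an outcome of Step~1 to which Lemma~\ref{lem:pilot} applies. For $l_0$ large, the mean of the pilot error is below any prescribed power of $1/T$. Subtracting it is negligible in every polynomial below, so we take the pilot errors to be centered. Write $\ft$ and $\Lambda$ for their quantities in \eqref{eq:tdef}. Then
\begin{equation}\label{eq:rates}
\ft\prec n/N,\qquad \ft^2+\ft\,n^s/N\prec\nu^2/T .
\end{equation}

\emph{The target and its gradient.} At $\Delta=0$, the first $h+1$ coefficients of \eqref{eq:neumann} and their derivatives agree with those of $\Omega(z)^{-1}$ up to $O(\nu^{j_0})=O(T^{-2})$. As polynomials in $\Delta$, these coefficients are sums of boundedly many products $M_0\Delta M_1\cdots\Delta M_k$ with $\|M_j\|\lesssim1$. In a polar form, the $k$ factors $\Delta$ become independent copies. By \eqref{eq:tdef}, $\E|a'\Delta|^2\leq\ft|a|^2$. Hence
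\[
\E|u'M_0\Delta^1M_1\cdots\Delta^kM_k|^2\lesssim\ft^k .
\]
Let $\bar\Delta$ be the average error of the pilots in Step~4. It follows that
\begin{equation}\label{eq:chains}
\tau^\sharp=\tau-\langle\ell,\bar\Delta\rangle+O_p^+(n/N),\quad
\langle\hat\ell-\ell,\bar\Delta\rangle=O_p^+(n/N),\quad
|\hat\ell_\beta-\ell_\beta|=O_p^+(\sqrt{n/N}),
\end{equation}
because the first two remainders consist of products with $k\geq2$. Since $|\Delta|\prec n/\sqrt N$, we also have $|\hat\ell_\alpha-\ell_\alpha|=o_p(1)$.

\emph{The weights.} A pilot satisfies $\row(\Delta)\prec\sqrt{n/N}$ and $\E|\diag\Delta_\beta|^2\leq\ft$. If $s\geq2$, then $|\Delta|\prec\sqrt{n^s/N}$. For every $r$, Proposition~\ref{prop:weights} therefore gives, uniformly in $\phi\in\PP$,
\begin{equation}\label{eq:west}
\hat\E[\phi^2]=(1+o_p(1))\|\phi\|_2^2,\qquad|\hat\G(\phi)-\G(\phi)|=O_p^+(\sqrt{n^s/N})\,\|\phi\|_2 .
\end{equation}

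For an $n\times n$ matrix $X$, let $\phi_X=\langle X,m_\beta\rangle\in\PP$, with $m_\beta$ formed from the true $\gamma_i$. The proof of Lemma~\ref{lem:pilot} shows that $\E[m_\beta(e_t)]=\Delta_\beta$ to first order and that $\ft(m_\beta(\varepsilon_t))\lesssim n$. Hence $\G(\phi_X)=X$ and, by \eqref{eq:tvar}, $\|\phi_X\|_2\lesssim\sqrt n\,|X|$. So $\G$ has a right inverse of norm $O(\sqrt n)$. The error of $\hat\G$ in \eqref{eq:west} is $o_p(n^{-1/2})$, so the same holds for $\hat\G$ with probability tending to one.

Also $|\hat\ell_\beta-\ell_\beta|=o_p(n^{-1/2})$. Any $\phi$ satisfying one of the constraints $\G(\phi)=\ell_\beta$ and $\hat\G(\phi)=\hat\ell_\beta$ can thus be changed by $o_p(1+\|\phi\|_2)$ to satisfy the other. Comparing the two minimization problems gives $\|\hat\phi\|_2^2=V_\beta+o_p(V)$.

From now on we also condition on Step~3. The two terms of $\hat\psi_t=\hat\psi(\varepsilon_t,Z_{t-1})$ are uncorrelated, so
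\begin{equation}\label{eq:varcons}
\E[\hat\psi_t^2]=V(1+o_p(1)),\qquad\hat V=V(1+o_p(1)).
\end{equation}
Moreover, $\|\hat\phi\|_2^2=O_p(n)$, so the coefficients of $\hat\phi$ are bounded by a power of $T$. Finally,
\begin{equation}\label{eq:mismatch}
\E[\nabla_x\hat\psi_t\,w_t']-\hat\ell=\bigl(\G(\hat\phi)-\hat\G(\hat\phi),\ \hat\ell_\alpha(\tilde\Gamma^{-1}\Gamma-I)\bigr)
\end{equation}
has Frobenius norm $O_p^+(\sqrt{Vn^s/N})$.

\emph{The remainder.} Write the polar form of the sample mean in Step~4 as
\[
\E_{T_1}[\hat\psi_t]+\langle\hat\ell,\bar\Delta\rangle+\mathcal R(\Delta^1,\dots,\Delta^{k_0}).
\]
The function $\mathcal R$ is affine in each argument and vanishes at zero, so it has mean zero given the last $T_1$ observations. Its gradient in one argument is $k_0^{-1}$ times
\begin{equation}\label{eq:grad}
\bigl(\E[\nabla_x\hat\psi_t\,w_t']-\hat\ell\bigr)+(\E_{T_1}-\E)[\nabla_x\hat\psi_t\,w_t']+\E_{T_1}[\zeta_tw_t'].
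\end{equation}
Here $\zeta_t$ is the polar form of $\nabla\hat\phi(\varepsilon_t+\Delta w_t)-\nabla\hat\phi(\varepsilon_t)$ at the other pilots.

The first term of \eqref{eq:grad} is \eqref{eq:mismatch}. By \eqref{eq:holder} and Lemma~\ref{lem:poly}(ii), the second has squared norm $O_p^+(nV/T)$. The squared norm of the third is at most $\|\E_{T_1}[w_tw_t']\|\,\E_{T_1}|\zeta_t|^2$, whose first factor is $O_p(1)$ by \eqref{eq:bern}. Given $w_t$, the vectors $\Delta^jw_t$ are independent and centered, with covariance at most $(w_t'\Lambda w_t)I_n$. Hence
\[
\E|\zeta_t|^2\lesssim\sum_{k=1}^{r-1}\E\bigl[(w_t'\Lambda w_t)^k\,|\nabla^{k+1}\hat\phi(\varepsilon_t)|^2\bigr]\lesssim\ft\,\|\hat\phi\|_2^2 ,
\]
again by \eqref{eq:holder} and Lemma~\ref{lem:poly}(ii).

The squared norm of \eqref{eq:grad}, averaged over the pilots, is therefore $O_p^+(Vn^s/N)$. The Efron--Stein inequality and \eqref{eq:tvar} give $\mathcal R^2=O_p^+(\ft\,Vn^s/N)$. With \eqref{eq:rates} and \eqref{eq:chains}, we obtain
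\[
\hat\tau-\tau=\E_{T_1}[\hat\psi_t]+o_p(\sqrt{V/T}).
\]

\emph{The limit.} By Lemma~\ref{lem:poly}(i) and (iii), uniformly in $\omega$,
\[
\E[\hat\phi^2\mid\omega]\lesssim\sum_L\E[\hat\phi_L^2\mid\omega]\prec n^s\sum_L\|\hat\phi_L\|_2^2\lesssim n^s\|\hat\phi\|_2^2 .
\]
Lemma~\ref{lem:poly}(iv) then yields $\E[\hat\psi_t^4]=O_p^+(n^sV^2)$. The variables $X_t=\hat\psi_t/(T_1\E[\hat\psi_t^2])^{1/2}$ are martingale differences. Both $\sum_t\E[X_t^4]$ and $\var(\sum_tX_t^2)$ are $O_p^+(n^s/T)$. Thus $\E\max_tX_t^2\to0$ and $\sum_tX_t^2\to1$ in probability, which implies $\sum_tX_t\Rightarrow\mathcal N(0,1)$ \citep{McL74}. Together with \eqref{eq:varcons}, this proves both limits.

For $h=0$, Bessel's inequality gives $|\G(\phi)|^2\leq\E|\nabla\phi|^2\lesssim\|\phi\|_2^2$. Therefore $V\gtrsim|B_0'u|^2\gtrsim1$.
\end{proof}

The two lower bounds share one construction. Take $k$ disjoint groups of shocks of equal size, and attach an independent random sign to each of these shocks at each date. Let $U_t\in\R^d$ list the $d$ products of one sign from each group, divided by $\sqrt d$. Then $|U_t|=1$ and $\E[U_tU_t']=I_d/d$. Reversing the signs of one group reverses $U_t$.

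Call $\lambda\in\R^d$ \emph{regular} if $1/2\leq|\lambda|^2/d\leq2$, and let $\chi=\tanh$. For regular $\lambda$, the variable $z=\lambda'U_t$ has variance in $[1/2,2]$ and, by Bonami's inequality, a bounded fourth moment. The Paley--Zygmund inequality gives
\begin{equation}\label{eq:PZ}
\E[z\chi(z)]\gtrsim1 .
\end{equation}
In both proofs $A_0=0$. The signs are added to the data, which can only help the estimator.

\begin{proof}[Proof of Proposition~\ref{prop:lowerWI}]
\emph{The model.} Let $f$ be the standardized gamma density with shape $9$. Its score $l=-f'/f$ satisfies
\begin{equation}\label{eq:gamma}
x-l(x)=\tfrac13\bigl(x\,l(x)-1\bigr).
\end{equation}
Choose a smooth function $b$ with compact support inside that of $f$, such that $|b|\leq1/2$, $\int bf=\int xbf=0$ and $\int x^2bf\neq0$. Let $\varsigma_t$ be iid with a continuously differentiable, compactly supported density $\pi$ of finite Fisher information, and $\E[e^{2\varsigma_t}]=1$.

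Put $n_1=\lfloor n/2\rfloor$. From the shocks $n_1+1,\dots,n-1$ form $s$ groups of the largest possible equal size, so that $d\asymp n^s$. Each of these shocks is an independent draw from $f$, scaled to have variance $3/2$ or $1/2$ according to whether its sign is positive or negative. Leftover shocks are independent draws from $f$.

For $i\leq n_1$ and for $i=n$, let $\varepsilon_{it}=e^{\varsigma_t}\eta_{it}$. Given $\varsigma_t$ and the signs, the $\eta_{it}$ are independent of each other and of the other shocks. The variable $\eta_{nt}$ is standard normal. For $i\leq n_1$, the density of $\eta_{it}$ is
\[
f(x)\bigl(1+\epsilon\chi(z_{it})b(x)\bigr),\qquad z_{it}=\lambda_i'U_t,\qquad\epsilon^2=\min\bigl\{1,\sqrt{d/(nT)}\bigr\}.
\]
Since $z_{it}$ is symmetric, the unconditional density of $\eta_{it}$ is $f$. Assumptions~\ref{ass:base}(ii), (iii) and (WI) thus hold with absolute constants for fixed $r$, whatever the vectors $\lambda_i$.

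Let $\mu=n_1^{-1/2}\sum_{i\leq n_1}\be_i$, and let $Q_\theta$ rotate $\be_n$ towards $\mu$ by the angle $\theta$. Set $B_0=OQ_\theta$, where $O$ is a fixed orthogonal matrix with $O\mu=\be_1$. Then $\tau=\sin\theta$ and $\ell_\beta=(\cos\theta\,\mu+\sin\theta\,\be_n)\be_n'$.

\emph{The efficiency bound.} Suppose that all $\lambda_i$ are regular. Let $H_i(x)$ be the polynomial obtained from $\lambda_i'U_t$ by replacing the sign of each shock $a$ by $2(x_a^2-1)$. It has degree $2s$, mean zero and bounded variance. Its conditional mean given the signs is $z_{it}$. By \eqref{eq:PZ},
\[
c_i:=\E[\varepsilon_{it}^2H_i(\varepsilon_t)]=\epsilon\,\E[z_{it}\chi(z_{it})]\textstyle\int x^2bf
\]
satisfies $|c_i|\gtrsim\epsilon$. The polynomial
\[
\phi(x)=x_n\sum_{i\leq n_1}\mu_ix_i\bigl(1-H_i(x)/c_i\bigr)
\]
belongs to $\PP$. For $i\leq n_1$ we have $\G(\phi)_{in}=\mu_i$ and $\G(\phi)_{ni}=\mu_i(1-c_i/c_i)=0$. All other entries vanish by (WI), so $\G(\phi)=\mu\be_n'$. The summands of $\phi$ are orthogonal, and hence $\|\phi\|_2^2\lesssim\epsilon^{-2}$. Since $\G((x_n^2-1)/2)=\be_n\be_n'$, we conclude that
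\begin{equation}\label{eq:Vsmall}
V\lesssim\epsilon^{-2}.
\end{equation}

\emph{The information in the data.} Draw the $\lambda_i$ independently from $\mathcal N(0,I_d)$, and let $\mathcal I_T$ be the Fisher information for $\theta$ in the resulting mixture. Its score is the conditional expectation, given the data, of the score $\sum_t\mathcal S_t$ that treats all $\lambda_i$ and $\varsigma_t$ as observed. Write $R_{it}=1+\epsilon\chi(z_{it})b(\eta_{it})$. Differentiation and \eqref{eq:gamma} give
\[
\mathcal S_t=-\frac{\eta_{nt}}{\sqrt{n_1}}\sum_{i\leq n_1}\Bigl[\tfrac13\bigl(\eta_{it}l(\eta_{it})-1\bigr)+\frac{\epsilon\chi(z_{it})b'(\eta_{it})}{R_{it}}\Bigr].
\]
With the data held fixed, the derivative of the joint log density in $\varsigma_t$ is
\[
\mathcal D_t=\frac{\pi'}{\pi}(\varsigma_t)+\eta_{nt}^2-1+\sum_{i\leq n_1}\Bigl[\eta_{it}l(\eta_{it})-1-\frac{\epsilon\chi(z_{it})\eta_{it}b'(\eta_{it})}{R_{it}}\Bigr].
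\]
Putting $a_{it}=\eta_{nt}(1+\eta_{it}/3)b'(\eta_{it})$, we obtain
\begin{equation}\label{eq:score}
-\sqrt{n_1}\,\mathcal S_t=\tfrac13\eta_{nt}(\mathcal D_t-1)+\tfrac13\eta_{nt}\Bigl(2-\eta_{nt}^2-\frac{\pi'}{\pi}(\varsigma_t)\Bigr)+\epsilon\sum_{i\leq n_1}\frac{a_{it}\chi(z_{it})}{R_{it}}.
\end{equation}

Since $\partial\eta_{nt}/\partial\varsigma_t=-\eta_{nt}$, the product of $\eta_{nt}(\mathcal D_t-1)$ and the joint density is a derivative in $\varsigma_t$ of a compactly supported function. The first term of \eqref{eq:score} therefore has conditional mean zero given the data. The second term is iid and centered, so its sum over $t$ has second moment $O(T)$.

For the third term, apply Lemma~\ref{lem:stein} to each $\lambda_i$, given the data and all other latent variables. Inside the conditional expectation, the sum of this term over $t$ can then be replaced by
\[
-\epsilon\sum_{i\leq n_1}\sum_{t\neq\tilde t}\frac{a_{it}\bar\chi(z_{it})}{R_{it}}\,\frac{\dot R_{i\tilde t}}{R_{i\tilde t}}\,U_t'U_{\tilde t},\qquad\dot R_{it}=\epsilon\chi'(z_{it})b(\eta_{it}).
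\]
These summands are orthogonal. Indeed, given the $\lambda_i$ and the signs, all the $\eta$'s are independent. The centered factor $\eta_{nt}$ separates different $t$, and the centered factor $\dot R_{i\tilde t}/R_{i\tilde t}$ then separates different $(i,\tilde t)$. As $\E(U_t'U_{\tilde t})^2=1/d$, the display has second moment $O(\epsilon^4n_1T^2/d)$. By Jensen's inequality, uniformly in $\theta$,
\[
\mathcal I_T\lesssim T/n+\epsilon^4T^2/d\lesssim T/n .
\]

\emph{Conclusion.} Take $\theta_1=c_0\sqrt{n/T}$ with a small constant $c_0$. The mixtures at $\theta=0$ and $\theta=\theta_1$ have total variation distance at most $\theta_1\sup_\theta\mathcal I_T^{1/2}/2\leq1/4$. Under one of them, $|\hat\tau-\tau|\geq\theta_1/4$ with probability at least $3/8$.

All $\lambda_i$ are regular with probability tending to one, because $d\gtrsim n$. For large $n$, some regular choice of the $\lambda_i$ therefore gives this event probability at least $1/3$. On the event, \eqref{eq:Vsmall} yields
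\[
T(\hat\tau-\tau)^2/V\gtrsim n\epsilon^2\gtrsim\min\bigl\{n,\sqrt{n^{s+1}/T}\bigr\}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lowerMC}]
\emph{The model.} Let $f(x)=c_\pm\exp(x-x^2/2)$ for $\pm x>0$, with $c_\pm>0$ chosen to give mass one and mean zero. Its scale score is $q(x)=-1-xf'(x)/f(x)=x^2-x-1$. Integration by parts gives $\int Pqf=\int xP'f$ for every polynomial $P$. Taking $P=1$, $x$ and $q$ shows that $f$ has variance one and skewness one, and that $\int q^2f=2$.

Choose a smooth, compactly supported $b$ with $|b|\leq1/2$, $\int bf=0$, $\int xbf\neq0$ and $\int qbf\neq0$. From the shocks $2,\dots,n$ form $r$ groups of the largest possible equal size, so that $d\asymp n^r$. Given the signs, all shocks are independent. Those in the groups have density $f(1\pm b)$ according to their signs, and leftover shocks have density $f$. The first shock has density $f(1+\chi(z_t)b)$, with $z_t=\lambda'U_t$. Set $B_0=\diag(e^\theta,1,\dots,1)$, so that $\tau=e^\theta$.

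Unconditionally, the shocks $2,\dots,n$ are iid with density $f$. A monomial of degree at most $r$ that involves $x_1$ misses one of the $r$ groups. Reversing the signs of that group shows that the term $\chi(z_t)b$ contributes nothing to its mean. All moments up to order $r$ thus equal those of independent shocks, and (MC) holds. Assumption~\ref{ass:base} holds as well, with the signs as the latent state.

\emph{The efficiency bound.} Let $H\in\PP$ be obtained from $\lambda'U_t$ by replacing the sign of each shock $a$ by $x_a$. Then $\G(H)=0$, $\G(q(x_1)/2)=\be_1\be_1'$ and $\|H\|_2^2=|\lambda|^2/d$. Moreover,
\[
\E[q(\varepsilon_{1t})H(\varepsilon_t)]=\E[z_t\chi(z_t)]\textstyle\bigl(\int qbf\bigr)\bigl(\int xbf\bigr)^r .
\]
Subtract from $q(x_1)/2$ its projection on $H$. By \eqref{eq:PZ}, there is $c_1>0$ such that $V\leq\tau^2(1/2-c_1)$ for every regular $\lambda$.

\emph{The information in the data.} Draw $\lambda$ from $\mathcal N(0,I_d)$. Put $R_t=1+\chi(z_t)b(\varepsilon_{1t})$ and $a_t=\varepsilon_{1t}b'(\varepsilon_{1t})$. With $\lambda$ observed, the score for $\theta$ is $\sum_t[q(\varepsilon_{1t})-a_t\chi(z_t)/R_t]$. By Lemma~\ref{lem:stein}, the score of the mixture is the conditional expectation of
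\[
\sum_tq(\varepsilon_{1t})+\sum_{t\neq\tilde t}W_t'X_{\tilde t},\qquad
W_t=\frac{a_t\bar\chi(z_t)}{R_t}U_t,\qquad X_t=\frac{\chi'(z_t)b(\varepsilon_{1t})}{R_t}U_t .
\]
The first sum has second moment $2T$. Given $\lambda$, the pairs $(W_t,X_t)$ are iid, with $\E X_t=0$, $\|\E[X_tX_t']\|\lesssim1/d$, $|W_t|\lesssim1$ and $|\E W_t|^2\lesssim1/d$. Splitting $W_t$ into its mean and its centered part bounds the second moment of the second sum by $O(T^2/d+T^3/d^2)=o(T)$. Hence $\mathcal I_T\leq(2+o(1))T$.

\emph{Conclusion.} Give $\theta$ a prior on $[-M_0/\sqrt T,M_0/\sqrt T]$ with Fisher information $O(T/M_0^2)$. Project $\hat\tau$ onto the corresponding range of $\tau$, which reduces its error. By the van Trees inequality \citep{GL95}, the Bayes risk for $\theta$ is at least the reciprocal of the sum of the sample and prior information. Thus
\[
T\,\E(\hat\tau-\tau)^2\geq\frac{1-o(1)}{2+O(M_0^{-2})}.
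\]
After the projection, $T(\hat\tau-\tau)^2\leq5M_0^2$ for large $T$. So the irregular $\lambda$, whose probability vanishes, can be ignored. Choose $M_0$ so large that the limit of the right-hand side is at least $(1-c_1)/2$. Comparison with $V\leq\tau^2(1/2-c_1)$ gives the claim, with $M$ a large multiple of $M_0^2$.
\end{proof}

\subsection{Lemmas}

\begin{lemma}\label{lem:poly}
Let a random vector in $\R^n$ have independent centered components that satisfy the moment and eigenvalue bounds of Assumption~\ref{ass:base}(ii), and compute norms under its law. For every polynomial $\phi$ of degree at most $r$:
\begin{enumerate}[label=(\roman*)]
\item $\|\phi\|_2^2\lesssim\sum_L\|\phi_L\|_2^2$ and $\sum_{L,J}\|\phi_L^J\|_2^2\lesssim\|\phi\|_2^2$;
\item $\E|\nabla^k\phi|^2\lesssim\|\phi\|_2^2$ for $k\leq r$;
\item if $\phi\in\BB_I$, then $\phi(x)^2\lesssim n^s(1+\max_i|x_i|)^{2r}\|\phi\|_2^2$ for all $x$;
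\item $(\E|\phi|^q)^{1/q}\lesssim\|\phi\|_2$ for each $q$, also for vectors of polynomials.
\end{enumerate}
Statements (i)--(iii) also hold for mixtures of such laws.
\end{lemma}

\begin{proof}
Let $b_{i,0}=1$, and let $b_{i,j}$ be the centered version of $x_i^j$ for $j\geq1$. Expand $\phi=\sum_ka_kb_k$, where $b_k=\prod_ib_{i,k_i}$. Terms with different supports are orthogonal. For a fixed support, their Gram matrix is a principal submatrix of a tensor product of at most $r$ covariance matrices of $(x_i,\dots,x_i^r)$, each of which is well conditioned. Hence $\|\phi\|_2^2\asymp\sum_ka_k^2$.

We have $b_{i,1}=x_i$, and no other $b_{i,j}$ has a linear term. So $\phi_L$ is the sum over those $k$ with $\{i:k_i=1\}=L$. The polynomial $\phi_L^J$ keeps the terms whose support contains $J$, with $b_{i,k_i}$ replaced by $x_i^{k_i}$ for $i\in J$. There are boundedly many patterns $(k_i)_{i\in J}$, so $\|\phi_L^J\|_2^2$ is at most a constant times the sum of $a_k^2$ over these terms. Each $k$ occurs for at most $2^r$ pairs $(L,J)$. This proves (i).

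The same count gives $\sum_i\|\partial_i\phi\|_2^2\lesssim\sum_ka_k^2$, and (ii) follows by iteration. For $\phi\in\BB_I$ the expansion has $O(n^s)$ terms, and Cauchy--Schwarz gives (iii). These bounds are linear in squared norms, so they can be averaged over a mixture.

For (iv), write $\phi=a_0+\sum_i\sum_{j\geq1}b_{i,j}\phi_{i,j}$, where $\phi_{i,j}$ has lower degree and depends on $x_1,\dots,x_{i-1}$ only. This is a martingale decomposition. For $q\geq2$, the inequalities of Burkholder and Minkowski give $\|\phi\|_{L^q}^2\lesssim a_0^2+\sum_{i,j}\|\phi_{i,j}\|_{L^q}^2$. By induction on the degree, this is $O(\sum_ka_k^2)$. Minkowski's inequality extends the bound to vectors.
\end{proof}

\begin{lemma}\label{lem:prelim}
Under the assumptions of Proposition~\ref{prop:upper}, two blocks yield estimates such that, after relabeling the true shocks, the error $\tilde\Delta$ of $\tilde\Omega$ satisfies $|\tilde\Delta|=O_p^+(n/\sqrt N)$ and
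\[
\|\tilde\Gamma-\Gamma\|+\max_{i<n}|\tilde\gamma_i-\gamma_i|=O_p^+(\sqrt{n/N}).
\]
Moreover, $\min_{i<n}|\tilde\gamma_i|\geq1/(2C)$ with probability tending to one.
\end{lemma}

\begin{proof}
On the first block, compute the least squares slopes $\tilde A$, the residual covariance $\tilde\Sigma$ and $\tilde\Gamma=\E_N[Z_{t-1}Z_{t-1}']$. By \eqref{eq:bern}, their spectral errors are $O_p^+(\sqrt{n/N})$. Hence
\[
\xi_t:=\tilde\Sigma^{-1/2}(y_t-\tilde AZ_{t-1})=Q\varepsilon_t+Mw_t ,
\]
where $Q=(q_1,\dots,q_n)$ is orthogonal and $\|M\|=O_p^+(\sqrt{n/N})$. On the second block, $\E(a'\xi_t)^3=\sum_i\gamma_i(a'q_i)^3+O(\|M\|)$ uniformly over unit vectors $a$.

The next step adapts the net estimator of \citet{AY23}. Thin the second block to independent observations. For each $a$ in a $1/10$-net of the sphere with at most $21^n$ points, estimate $\E(a'\xi_t)^3$ by a median of $\lceil30n+\log T\rceil$ group means. The inequalities of Chebyshev and Hoeffding and a union bound show that the largest error is $O_p^+(\sqrt{n/N})$.

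Choose numbers $\tilde\gamma_k$ and an orthogonal matrix $\tilde Q=(\tilde q_1,\dots,\tilde q_n)$ so that $\sum_k\tilde\gamma_k(a'\tilde q_k)^3$ has the smallest maximal deviation from these estimates. The tensors $\sum_i\gamma_iq_i^{\otimes3}$ and $\sum_k\tilde\gamma_k\tilde q_k^{\otimes3}$ then differ by $\kappa=O_p^+(\sqrt{n/N})$ as trilinear forms. Contracting with $q_i$ gives
\[
\Bigl\|\gamma_iq_iq_i'-\sum_k\tilde\gamma_k(\tilde q_k'q_i)\tilde q_k\tilde q_k'\Bigr\|\leq\kappa .
\]
If $|\gamma_i|\geq1/C$, the Weyl and Davis--Kahan inequalities show that some $(\tilde\gamma_k,\tilde q_k)$ is within $O(\kappa)$ of $\pm(\gamma_i,q_i)$. So at least $n-1$ of the $|\tilde\gamma_k|$ exceed $1/(2C)$.

Put the smallest $|\tilde\gamma_k|$ last. Contracting with $\tilde q_k$ instead shows that, after relabeling, $(\tilde\gamma_k,\tilde q_k)=(\gamma_k,q_k)+O(\kappa)$ for every $k<n$. Orthogonality gives $|\tilde q_n-q_n|\lesssim\sqrt n\,\kappa$ for a suitable sign. Take $\tilde\Omega=\tilde Q'\tilde\Sigma^{-1/2}(I_n,-\tilde A)$.
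\end{proof}

\begin{lemma}\label{lem:pilot}
Under the assumptions of Proposition~\ref{prop:upper}, condition on an outcome of Step~1 whose errors in Lemma~\ref{lem:prelim} are at most $\nu$ and for which $\min_{i<n}|\tilde\gamma_i|\geq1/(2C)$. For each fixed $l$, the error $\Delta_l$ at level $l$ satisfies
\[
|\E\Delta_l|\lesssim\nu^{l+1},\qquad\row(\Delta_l)\prec\nu^{l+1}+\sqrt{n/N},\qquad\ft(\Delta_l)\prec n/N .
\]
\end{lemma}

\begin{proof}
Consider two kinds of linear maps of a matrix $X$ with $n$ rows.
\begin{itemize}
\item A map of type I is $X\mapsto XM$. Its gain is $\|M\|$.
\item A map of type II has $M_iX'\be_i$ as the $i$-th column of its image. Its gain is $(\sum_i\|M_i\|^2)^{1/2}$.
\end{itemize}
A map with gain $\kappa$ multiplies each of $|X|$, $\row(X)$ and $\ft(X)^{1/2}$ by at most $\kappa$. This is immediate for type I. The image $X^*$ under a map of type II satisfies $|X^*|\leq\kappa\row(X)$ and, by \eqref{eq:tvar},
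\[
\var(a'X^*b)\leq\ft(X)\,|a|^2\sum_i\|M_i\|^2b_i^2 .
\]
Keeping only the diagonal of $X$ increases none of the three quantities, since $\var(\sum_ia_ib_iX_{ii})\leq|a|^2\sum_i\Lambda_{ii}b_i^2$.

Call an operation \emph{bounded} if it is built from boundedly many sums and compositions of diagonal extractions and maps with gain $O(1)$. Deleting the diagonal is bounded, and so is copying the last row into the last column.

\emph{The population update.} Write $e_t=(E+D)\bar\varepsilon_t$, with $E=(I_n,0)$ and $D=\Delta\Xi$. The third-moment tensor of $\bar\varepsilon_t$ is diagonal. Collect its diagonal in the matrix $\Gamma_3$, and put $\Delta_d=\diag\Delta_\beta$. Then
\begin{gather*}
\E[e_t(e_t\circ e_t)']=(I_n+\Delta_\beta)\diag(\gamma_i)(I_n+2\Delta_d)+(E+D)\Gamma_3(D\circ D)',\\
\E[e_te_t']=I_n+\Delta_\beta+\Delta_\beta'+DD',\qquad\E[e_tZ_{t-1}']=\Delta_\alpha\Gamma .
\end{gather*}
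By the definition of $m$, the difference $\E[m(e_t,Z_{t-1})]-\Delta$ is a sum of bounded operations applied to
\begin{equation}\label{eq:terms}
\Delta M,\qquad\Delta_\beta\Delta_d,\qquad(E+D)\Gamma_3(D\circ D)',\qquad DD'\be_n\be_n',\qquad\diag(DD').
\end{equation}
Here $\|M\|\lesssim\nu$, and $M$ accounts for the errors in $\tilde\gamma_i$ and $\tilde\Gamma$.

We have $\tilde WY_t=(I+\tilde M)w_t$ with $\|\tilde M\|\leq\nu$. In terms of $\Delta$, the expectation of \eqref{eq:update} is thus $\mathcal H(\Delta)=\Delta-\E[m](I+\tilde M)$. This is again a sum of bounded operations applied to the terms \eqref{eq:terms}.

In $\mathcal H^\sharp(\Delta^1,\Delta^2,\Delta^3)$, each factor $\Delta$ is replaced by a different copy. Fix two copies and let $\sigma$ be the sum of their Frobenius norms. The remaining copy enters through a map of type I when it occupies the leftmost position in \eqref{eq:terms}, and through a map of type II otherwise. For example, $\Delta^2$ enters the third term with
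\[
M_i=(E+D^1)\Gamma_3\diag\bigl((D^3)'\be_i\bigr)\Xi' .
\]
In every case the gain is $O((\nu+\sigma)(1+\sigma))$. Also $\mathcal H^\sharp(0,0,0)=0$.

\emph{The sampling error.} Given the three inputs, the new error is $\mathcal H^\sharp$ plus a centered sample mean $\mathcal E$. Up to a polynomial factor in the norms of the inputs, each entry of $\mathcal E$ is $\prec N^{-1/2}$. Hence $\row(\mathcal E)\prec\sqrt{n/N}$ and $|\mathcal E|\prec\nu$.

The summands of $\mathcal E$ arise by bounded operations from two kinds of matrices. The first are diagonal matrices with entries of bounded variance, for which $\ft\lesssim n$. The second have the form $e_t\iota_t'$, where $\iota_t$ is a vector of $O(n)$ polynomials of degree at most two with bounded second moments. By \eqref{eq:holder},
\[
\var(a'e_t\iota_t'b)\lesssim|a|^2\,b'\E[\iota_t\iota_t']b ,
\]
so again $\ft\lesssim n$. Averaging over the block gives $\ft(\mathcal E)\prec n/N$, conditionally on the inputs and up to the same polynomial factor.

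\emph{Induction.} At level zero the error is nonrandom and has norm at most $\nu$. Changing the three inputs from zero one at a time shows that $|\Delta_l|\prec\nu$ at every level, so all the gains are $\prec\nu$. The same argument shows that $\row(\Delta_l)\prec b$ implies $\row(\Delta_{l+1})\prec\nu b+\sqrt{n/N}$.

By independence, $\E\Delta_{l+1}=\mathcal H(\E\Delta_l)$, and so $|\E\Delta_{l+1}|\lesssim\nu|\E\Delta_l|$. Finally, apply the law of total variance and the Efron--Stein inequality to $a'\Delta_{l+1}b$, and average the conditional matrices $\Lambda$ in \eqref{eq:tdef}. This gives $\ft(\Delta_{l+1})\prec\nu^2\ft(\Delta_l)+n/N$. The three recursions prove the lemma.
\end{proof}

\begin{lemma}\label{lem:stein}
Let $U_1,\dots,U_T$ be unit vectors, and let $a_t$ and $b_t$ be numbers with $|b_t|\leq1/2$. Put $z_t=\lambda'U_t$, $R_t=1+b_t\chi(z_t)$ and $\dot R_t=b_t\chi'(z_t)$. If $\lambda$ has density proportional to $e^{-|\lambda|^2/2}\prod_tR_t$, then
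\[
\E\sum_t\frac{a_t\chi(z_t)}{R_t}=-\E\sum_{t\neq\tilde t}\frac{a_t\bar\chi(z_t)}{R_t}\,\frac{\dot R_{\tilde t}}{R_{\tilde t}}\,U_t'U_{\tilde t},
\]
where $\bar\chi(z)=e^{z^2/2}\int_{-\infty}^z\chi(x)e^{-x^2/2}\,dx$ is a bounded function.
\end{lemma}

\begin{proof}
The function $\bar\chi$ solves Stein's equation $\bar\chi'(z)-z\bar\chi(z)=\chi(z)$. It is bounded because $\chi$ is odd and bounded. The derivative of $\bar\chi(z_t)e^{-|\lambda|^2/2}\prod_{\tilde t\neq t}R_{\tilde t}$ in the direction $U_t$ integrates to zero over $\lambda$. Multiplying this identity by $a_t$ and summing over $t$ gives the result.
\end{proof}

\end{document}
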